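\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath,amssymb,times,cite}

\newtheorem{mydef}{\textbf{Definition}}[section]
\newtheorem{assump}[mydef]{\textbf{Assumption}}
\newtheorem{thm}[mydef]{\textbf{Theorem}}
\newtheorem{prop}[mydef]{\textbf{Proposition}}
\newtheorem{cor}[mydef]{\textbf{Corollary}}
\newtheorem{ex}[mydef]{\textbf{Example}}
\newtheorem{lem}{\textbf{Lemma}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\LARGE \bf Passivity and Pointwise Convergence of Evolutionary Game Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passivity methods show that many evolutionary dynamic models (EDMs) approach the set of Nash equilibria of a contractive game. This paper asks whether an EDM can be guaranteed to settle at one equilibrium. We consider all locally Lipschitz semialgebraic EDMs, passive or not, that have two strategies or treat their strategies symmetrically. For each of them, we construct a $\mathcal C^1$ contractive game among four populations using that EDM in which some interior trajectory does not converge to a Nash equilibrium. If the EDM is Nash stationary and $\delta$-passive with a strict storage function, the trajectory approaches the equilibrium set and travels back and forth along it forever, and even its time average has no limit. With a single population, the Smith dynamics on five or more strategies fail in the same way. In contrast, we construct a payoff monotonic $\delta$-passive EDM of the above class that converges to an equilibrium in every single-population $\mathcal C^1$ contractive game.
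\end{abstract}

\section{Introduction}
Evolutionary game theory explains Nash equilibrium as the long-run outcome of simple strategy revisions in large populations. The explanation is especially successful in \textit{contractive} games, also called stable or monotone games, which include zero-sum games and concave potential games. The standard theorems for these games assert that the population state approaches the \textit{set} of Nash equilibria. When the equilibrium is not unique, they leave open whether the players ever settle on one.

Convergence to the equilibrium set goes back to Brown and von Neumann \cite{bvn} for zero-sum games and to Smith \cite{smith} for traffic assignment. Hofbauer and Sandholm \cite{hs} proved it in contractive games for several classes of dynamics, and Fox and Shamma \cite{fs} traced these results to passivity. Park, Shamma, and Martins \cite{psm} characterized $\delta$-passivity of evolutionary dynamic models (EDMs). They also showed that a payoff monotonic EDM with three or more strategies is never strictly output $\delta$-passive. Such a model dissipates energy only weakly, which suggests that it may travel a long way while close to equilibrium.

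The known impossibility theorems do not apply to contractive games. Hart and Mas-Colell \cite{hm} use a game whose unique equilibrium is unstable. Milionis et al.\ \cite{mpps} and Soleymani et al.\ \cite{sfjp} use equilibrium sets with nontrivial topology. In a contractive game, the equilibrium set is convex and can be made globally attracting. The work closest to ours concerns particular algorithms. Moon \cite{moon} proved that fictitious play has no limit point of convergence in a class of zero-sum games with non-unique equilibria. Bolte and Pauwels \cite{bp} and Bolte, Combettes, and Pauwels \cite{bcp} built smooth convex programs on which several classical methods fail to converge. As in these last two papers, our examples are assembled on shrinking neighborhoods of the solution set.

The positive results use additional devices. Convergence to a point can be obtained from time averaging \cite{hynd}, from a regularization that vanishes on a prescribed schedule \cite{cps}, or, when there is an interior equilibrium, from auxiliary states \cite{gp}.

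Starting from the incompatibility result of \cite{psm}, we examine whether such devices are needed. \textbf{Our goals are} \textbf{(i)} to determine whether an EDM can guarantee convergence to a single equilibrium in contractive games; \textbf{(ii)} to identify the mechanism that prevents it; and \textbf{(iii)} to find a setting in which the guarantee is attainable.

\subsection{Summary of the Main Contributions}
\begin{enumerate}
\item We prove an impossibility theorem for all locally Lipschitz semialgebraic (or subanalytic) EDMs that have two strategies or treat strategies symmetrically. When four or more populations use such an EDM, convergence to a Nash equilibrium fails from some interior state in some $\mathcal C^1$ contractive game. Neither passivity nor payoff monotonicity is assumed.

\item For the EDMs in this class that are Nash stationary and $\delta$-passive with a strict storage function, we show that the failure is a perpetual drift along the equilibrium set, which time averaging does not remove. For the Smith dynamics, one population with five strategies suffices.

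\item We construct a payoff monotonic $\delta$-passive EDM in the same class that converges to an equilibrium in every single-population $\mathcal C^1$ contractive game. Hence convergence to a point, unlike $\delta$-passivity, can be lost when copies of an EDM are interconnected.
\end{enumerate}

\subsection{Paper Organization}
Section \ref{sec:background} reviews population games and $\delta$-passivity. Section \ref{sec:impossibility} states the impossibility theorem and explains its mechanism. Section \ref{sec:positive} presents the convergent single-population model, and Section \ref{sec:conclusions} lists open questions. The proofs are collected in the Appendix.

\subsection{Notation}
\begin{itemize}
\item $[a]_+$, $a^{\langle t\rangle}$ -- the non-negative part $\max\{a,0\}$ and the signed power $\mathrm{sgn}(a)|a|^t$ of a real number $a$.
\item $\mathbf 1$, $e_i$, $\|\cdot\|$ -- the vector of ones, the $i$-th unit vector, and the Euclidean norm.
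\item $\mathbb X$, $\mathbb{TX}$ -- the simplex $\{x\in\mathbb R^n_+ \,|\, \mathbf 1^Tx=1\}$, where $n\ge2$, and its tangent space.
\item $c$, $C$ -- positive constants that depend only on the EDM and may change from line to line.
\item $A\asymp B$ -- the relation $cB\le A\le CB$.
\end{itemize}

\section{Background on Population Games and Passivity} \label{sec:background}
Consider $N$ populations with $n$ strategies each and joint state $x=(x^1,\cdots,x^N)\in\mathbb X^N$. A game is a $\mathcal C^1$ mapping $\mathcal F=(\mathcal F^1,\cdots,\mathcal F^N)$, where $\mathcal F^k(x)\in\mathbb R^n$ is the payoff vector of population $k$. The game is \textit{contractive} if
$$(x-x')^T(\mathcal F(x)-\mathcal F(x'))\le0 \quad\text{for all } x,x'\in\mathbb X^N.$$
A state $x^*$ is a \textit{Nash equilibrium} if $(x-x^*)^T\mathcal F(x^*)\le0$ for all $x$. The Nash equilibria of a contractive game form a nonempty compact convex set \cite{hs}.

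\subsection{Evolutionary Dynamic Models}
An EDM is a vector field $\mathcal V:\mathbb R^n\times\mathbb X\to\mathbb{TX}$ under which $\mathbb X$ is forward invariant. Each population applies it to its own current payoff and state:
\begin{align} \label{eq:loop}
\dot x^k(t)=\mathcal V\big(\mathcal F^k(x(t)),x^k(t)\big),\qquad k=1,\cdots,N.
\end{align}

\begin{assump}[Regularity] \label{assump}
The mapping $\mathcal V$ is locally Lipschitz and semialgebraic or, more generally, subanalytic. In addition, either $n=2$, or $\mathcal V$ commutes with permutations of the strategies. \hfill$\square$
\end{assump}

\begin{ex}
The replicator, Brown--von Neumann--Nash (BNN), and logit dynamics satisfy Assumption \ref{assump}. So do the Smith dynamics
\begin{align} \label{eq:smith}
\mathcal V_i(p,x)=\sum_{j=1}^n x_j[p_i-p_j]_+-x_i\sum_{j=1}^n[p_j-p_i]_+,
\end{align}
their variants with rational powers $[\cdot]_+^\alpha$, $\alpha\ge1$, and all non-negative combinations of these models. \hfill$\square$
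\end{ex}

\subsection{Passivity and Convergence}
We use the characterization of $\delta$-passivity in \cite{psm}. An EDM is \textit{$\delta$-passive} if a $\mathcal C^1$ \textit{storage function} $\mathcal S\ge0$ satisfies
\begin{align}
\nabla_p\mathcal S(p,x)&=\mathcal V(p,x), \tag{\textbf{P1}} \label{eq:P1}\\
\nabla_x^T\mathcal S(p,x)\,\mathcal V(p,x)&\le-\eta\,\|\mathcal V(p,x)\|^2 \tag{\textbf{P2}} \label{eq:P2}
\end{align}
with $\eta=0$. It is \textit{strictly output $\delta$-passive} if this holds with a constant index $\eta>0$. The storage function is \textit{strict} if the left side of \eqref{eq:P2} vanishes only where $\mathcal V=\mathbf 0$. An EDM is \textit{Nash stationary} if $\mathcal V(p,x)=\mathbf 0$ exactly when $x\in\argmax_{y\in\mathbb X}p^Ty$. It is \textit{payoff monotonic} if, in addition, $p^T\mathcal V(p,x)\ge0$.

Suppose that an EDM is Nash stationary and $\delta$-passive with a strict storage function. In a contractive game, $\sum_k\mathcal S(\mathcal F^k(x),x^k)$ then has a negative time derivative away from the Nash equilibria. By LaSalle's theorem, every trajectory of \eqref{eq:loop} approaches the equilibrium set, for any $N$ (see \cite[Proposition V.1]{psm} for $N=1$). We study the following stronger requirement.

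\begin{mydef}
An EDM is \textit{pointwise convergent for $N$ populations} if, in every $\mathcal C^1$ contractive game on $\mathbb X^N$, every trajectory of \eqref{eq:loop} that starts in the interior converges to a Nash equilibrium.
\end{mydef}

\begin{mydef}
A trajectory is \textit{drifting} if it stays in a compact subset of the interior of $\mathbb X^N$, its payoffs and its distance to the equilibrium set tend to zero, and neither $x(t)$ nor $\frac1t\int_0^tx(\tau)\,\mathrm d\tau$ has a limit.
\end{mydef}

\section{Impossibility of Pointwise Convergence} \label{sec:impossibility}
\subsection{Main Theorem}
\begin{thm} \label{thm:main}
No EDM satisfying Assumption \ref{assump} is pointwise convergent for $N\ge4$ populations. More precisely, at least one of the following holds with $N=4$:
\begin{enumerate}
\item In a game with constant payoffs, a trajectory that starts in the interior stays at a positive distance from the equilibrium set.
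\item In an affine game with skew-symmetric Jacobian, there is a nonconstant periodic trajectory in the interior.
\item In a $\mathcal C^1$ contractive game, there is a drifting trajectory.
\end{enumerate}
\end{thm}

The proof is given in Appendices \ref{app:reduction}--\ref{app:assembly}. The convergence result recalled in Section \ref{sec:background} excludes the first two alternatives, which yields the following corollary.

\begin{cor} \label{cor:passive}
Suppose that an EDM satisfies Assumption \ref{assump}, is Nash stationary, and is $\delta$-passive with a strict storage function. Then it has a drifting trajectory in some four-population $\mathcal C^1$ contractive game.
\end{cor}

For the Smith dynamics, four strategies of one population can play the roles of the four populations.

\begin{prop} \label{prop:smith}
For every $n\ge5$, the EDM \eqref{eq:smith} has a drifting trajectory in some single-population $\mathcal C^1$ contractive game.
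\end{prop}

Proposition \ref{prop:smith} is proved together with Theorem \ref{thm:main}.

\subsection{Dissipation and Drift}
The following informal account may help in reading the proof. Consider a game with skew-symmetric Jacobian in which the state circles a line of equilibria at a small distance $\rho$. If the response of the EDM is an odd function of the payoff, the motion is reversible and the orbits are closed. To lose energy, the EDM must therefore respond differently to gains and to losses.

This asymmetry also turns the oscillation into a net motion along the line. If its relative size is $\nu$, one turn dissipates at most a fraction of order $\rho\nu$ of the stored energy, and it shifts the state by an amount of order $\rho\nu$. Halving the energy thus forces a shift that is bounded away from zero, however small $\rho$ and $\nu$ are.

We arrange four populations in two pairs, so that exciting one pair or the other produces opposite shifts. A single contractive game then excites one pair at a time, on a sequence of shrinking neighborhoods of the line.

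\section{A Pointwise Convergent Model for a Single Population} \label{sec:positive}
By \cite[Proposition IV.2]{psm}, a payoff monotonic EDM with $n\ge3$ cannot satisfy \eqref{eq:P1} and \eqref{eq:P2} with a positive constant $\eta$. We now construct one that satisfies them with an index $\eta(p,x)$ that vanishes only at rest.

Consider the regularized gap function of Fukushima \cite{fuk} and the associated displacement,
$$\Phi(q,x)=\max_{y\in\mathbb X}\Big(q^T(y-x)-\tfrac12\|y-x\|^2\Big),\qquad d(q,x)=\mathrm{proj}_{\mathbb X}(x+q)-x.$$
Define $\eta=\eta(p,x)\ge0$ by the equation
\begin{align} \label{eq:eta}
\Phi(p-\eta x,x)=2\eta^2.
\end{align}
With $d=d(p-\eta x,x)$, set
\begin{align} \label{eq:new}
\mathcal V(p,x)=\frac{\eta^2\,d}{4\eta+x^Td}\ \text{ if }\eta>0,\qquad \mathcal V(p,x)=\mathbf 0\ \text{ if }\eta=0.
\end{align}
The term $-\eta x$ is a Tikhonov regularization as in \cite{cps}, but its weight is computed from the current payoff and state. A different state-dependent weight, anchored at the initial point, appears in \cite{spr}.

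\begin{thm} \label{thm:positive}
For every $n\ge2$, equation \eqref{eq:eta} has a unique solution, and the EDM \eqref{eq:new} has the following properties:
\begin{enumerate}
\item It satisfies Assumption \ref{assump} and is payoff monotonic.
\item It is $\delta$-passive with the strict storage function $\mathcal S=\eta^3/3$, and \eqref{eq:P2} holds with the index $\eta(p,x)$.
\item In every single-population $\mathcal C^1$ contractive game, every trajectory converges to a Nash equilibrium.
\end{enumerate}
\end{thm}

The proof is given in Appendix \ref{app:positive}.

Corollary \ref{cor:passive} applies to \eqref{eq:new}. One copy of this model always converges, whereas four copies can drift. In particular, Theorem \ref{thm:main} is false for $N=1$.

\section{Conclusions} \label{sec:conclusions}
Under Assumption \ref{assump}, convergence to the equilibrium set of a contractive game cannot be strengthened to convergence to a point once four populations use the same EDM. For one population it can be, by a suitable $\delta$-passive model. The cases of two and three populations remain open, as do EDMs that are not subanalytic and populations that use different EDMs. Our drifting examples are nonlinear games with a continuum of equilibria, and we exhibit one drifting trajectory in each. We do not know whether drift can always be obtained from a set of initial states of positive measure.

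\begin{appendix}
\subsection{Reduction to Four Coordinates} \label{app:reduction}

\subsubsection{The scalar response}
Let $x(\xi)=\big(\xi,\frac{1-\xi}{n-1},\cdots,\frac{1-\xi}{n-1}\big)$ and $f(q,\xi)=\mathcal V_1(qe_1,x(\xi))$. By Assumption \ref{assump}, the segment $\{x(\xi)\}$ is invariant under payoffs of the form $q(t)e_1$, and on it $\dot\xi=f(q,\xi)$.

Suppose that $qf(q,\xi)\le0$ for some $q\ne0$ and $\xi\in(0,1)$. Under the constant payoff $qe_1$, the trajectory from $x(\xi)$ cannot pass $\xi$ in the direction of the best response. This is alternative 1) of Theorem \ref{thm:main}. From now on we assume that $qf(q,\xi)>0$ for all such $q$ and $\xi$, so that $f(0,\xi)=0$.

We use Puiseux's theorem with parameters \cite{paw}: since $f$ is continuous and subanalytic, there are an integer $j\ge1$ and an open interval $I\subset(0,1)$ such that each of the two functions $f(\pm t^j,\xi)$, $t\ge0$, extends analytically to a neighborhood of $\{0\}\times I$. After shrinking $I$, we obtain for small $q\ge0$
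\begin{align} \label{eq:puiseux}
f(\pm q,\xi)=\pm q^{\alpha_\pm}g_\pm(q^{1/j},\xi),
\end{align}
where $g_\pm$ are analytic and positive. Since $f$ is Lipschitz, $\alpha_\pm\ge1$.

The substitution $(q,\xi)\mapsto(-q,1-\xi)$ exchanges the two signs and preserves contractivity. Using it if necessary, we can choose $\bar x\in I$ so that one of the following cases holds, with $\alpha=\alpha_+$:
\begin{itemize}
\item[(A)] $\alpha_+>\alpha_-$.
\item[(B)] $\alpha_+=\alpha_-$ and $g_+(0,\bar x)<g_-(0,\bar x)$.
\item[(C)] $f(q,\xi)=q^{\langle\alpha\rangle}g(|q|^{1/j},\xi)+|q|^\beta b(|q|^{1/j},\xi)$ near $(0,\bar x)$, where $\beta>\alpha$, the functions $g$ and $b$ are analytic, $g(0,\bar x)>0$, and $b(0,\bar x)\ne0$.
\item[(D)] $f$ is odd in $q$ near $(0,\bar x)$.
\end{itemize}
Put $\kappa=(\beta-\alpha)/(\alpha+1)$ in Case (C), and $\kappa=0$ otherwise.

\subsubsection{The four-dimensional system}
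Until the end of Appendix \ref{app:assembly}, $x\in\mathbb R^4$ lists the shares of strategy 1 in the four populations, and $p\in\mathbb R^4$ lists the payoffs to that strategy. All other payoffs are zero. Near $x=\bar x\mathbf 1$ and $p=\mathbf 0$, the dynamics are
\begin{align} \label{eq:four}
\dot x=W(p,x)=\nabla_pH(p,x),\qquad H(p,x)=\sum_{i=1}^4\int_0^{p_i}f(q,x_i)\,\mathrm dq.
\end{align}

For Proposition \ref{prop:smith}, $x$ and $p$ instead list the shares and payoffs of the first four strategies. The remaining strategies have payoff zero and equal shares. Then $\dot x=\nabla_pH$ holds with $H=\frac12\sum_{i,k=1}^nx_i[p_k-p_i]_+^2$, regarded as a function of the first four shares and payoffs. We fix $\bar x\in(1/n,1/4)$ and count this system as Case (B) with $\alpha=1$.

Introduce the orthonormal coordinates
$$y=\tfrac12\sum_{i=1}^4(x_i-\bar x),\quad u=\frac{x_1-x_2}{\sqrt2},\quad v=\frac{x_3-x_4}{\sqrt2},\quad z=\frac{x_1+x_2-x_3-x_4}{2}.$$
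Write $w=(y,u,v)$, $\rho=\|w\|$, and $Jw=(-u,y,0)$. Our games have the form $p=G(w)$: in the same basis, $G(w)$ gives the first three components of $p$, and the $z$-component is zero. Such a game is defined on the whole original state space. It is contractive if $\zeta^TDG\,\zeta\le0$ for all $\zeta$. We always have $G(\mathbf 0)=\mathbf 0$, so the states with $w=\mathbf 0$ are Nash equilibria and rest points.

The function $H$ is invariant under simultaneous permutations of $x$ and $p$. Hence $\Pi=\{v=0\}$ is invariant wherever $G$ is tangent to it, and so is the set $\{u=v=0\}$, which we call the \textit{axis}. On $\Pi$, let $\varphi$ denote the polar angle of $(y,u)$. Our games will satisfy
\begin{align} \label{eq:plane}
p=(P+Q,\,P-Q,\,P,\,P),\qquad z=y-2(x_3-\bar x)\qquad\text{on }\Pi,
\end{align}
for scalars $P$ and $Q$. For such $p$ and $x$, we have
\begin{subequations} \label{eq:basic}
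\begin{gather}
c\|p\|^{\alpha+1}\le H\le C\|p\|^2,\qquad p^TW\ge cH,\qquad\|\nabla_xH\|\le CH,\\
[W_i]_+\le C\|p\|^\alpha,\qquad\|\dot x\|\le C\|\dot w\|.
\end{gather}
\end{subequations}
All but the last bound follow from \eqref{eq:puiseux}. For the last, note that $W_1+W_3=\dot y+\dot u/\sqrt2$ and $W_2+W_3=\dot y-\dot u/\sqrt2$. If $W_3\neq0$, then $W_1$ or $W_2$ has the sign of $W_3=W_4$, so $|W_3|\le C\|\dot w\|$, and the bound follows. For the Smith system, \eqref{eq:basic} follows from $p^TW=2H\asymp\|p\|^2$ and homogeneity.

\subsection{Drift over One Turn} \label{app:turn}
\begin{lem} \label{lem:turn}
In Cases (B)--(D), consider the game $p=aJw$ with $a\in(0,1]$. Take an initial state in $\Pi$ with $\rho=\rho_0>0$, where $\rho_0$ and $|z|$ are small. Then $\varphi$ increases through a full turn. In Case (D), the trajectory is periodic. In Cases (B) and (C), there is a fixed sign $\sigma\in\{-1,1\}$ such that the increments over one turn satisfy
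$$\sigma\Delta z\asymp\rho_0H^\kappa,\qquad|\Delta\log H|\le C\rho_0H^\kappa.$$
\end{lem}

\textit{Proof.} Let $s=a\rho_0$ and $H^s(p,x)=s^{-\alpha-1}H(sp,x)$. Let $x_*$ be the state with $w=\mathbf 0$ and the initial value of $z$. Put $X=(x-x_*)/\rho_0$ and $\tilde w=w/\rho_0$. After a linear change of time,
\begin{align} \label{eq:scaled}
\frac{\mathrm dX}{\mathrm d\tau}=\nabla_pH^s(J\tilde w,\,x_*+\rho_0X).
\end{align}
On bounded sets, $\nabla_pH^s$ and $\nabla_xH^s$ are Lipschitz uniformly in $s$, and they converge uniformly as $s\to0$. By \eqref{eq:basic}, $\|\tilde w\|^2\,\mathrm d\varphi/\mathrm d\tau\ge c\|\tilde w\|^{\alpha+1}$, so that $\|\mathrm dX/\mathrm d\varphi\|\le C\|\tilde w\|$. A turn is therefore completed with $\tilde w$ in a fixed annulus. On this annulus we use $\varphi$ as the independent variable, and the resulting equation is uniformly Lipschitz. Since $J$ is skew-symmetric,
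\begin{align} \label{eq:logH}
\Delta\log H=\rho_0\int\frac{\nabla_x^TH^s\,\mathrm dX}{H^s}.
\end{align}

\textit{Case (D).} Since $W$ is odd in $p$, the reflection $u\mapsto-u$ maps trajectories to trajectories with time reversed. A trajectory that crosses $u=0$ twice is therefore periodic, with a period of one turn.

\textit{The limit system.} At $s=\rho_0=0$ and $x_*=\bar x\mathbf 1$, equation \eqref{eq:scaled} induces a planar Hamiltonian system for $(P,Q)$, with
$$H^0=\Psi(P+Q)+\Psi(P-Q)+2\Psi(P)+c_0Q^2,\qquad W_3=\Psi'(P).$$
For \eqref{eq:four}, $c_0=0$ and $\Psi$ is the primitive of the leading term of $f(\cdot,\bar x)$. For the Smith system, $c_0=4\bar x$ and $2\Psi(q)=(1-4\bar x)[q]_+^2+(n-4)\bar x[-q]_+^2$.

Over one turn at energy $E$ we have $\Delta y=0$. By \eqref{eq:plane}, the scaled increment of $z$ equals $-2\oint\Psi'(P)\,\mathrm d\tau$. By the coarea formula, this is a negative constant times $\mathcal A'(E)$, where
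$$\mathcal A(E)=\iint_{H^0\le E}\Psi'(P)\,\mathrm dP\,\mathrm dQ=\int\big(\Psi(P_+)-\Psi(P_-)\big)\,\mathrm dQ$$
and $[P_-,P_+]$ is the slice of the convex set $\{H^0\le E\}$ at height $Q$.

\textit{Case (B).} Here $\Psi=\mu^{\alpha+1}$, where $\mu(q)=\max\{k_+q,-k_-q\}$ and $0<k_+<k_-$. Let $P<0<P'$ satisfy $\mu(P)=\mu(P')=t$, and let $Q\ge0$. The larger of $\mu(P\pm Q)$ is $t+k_-Q$, and it bounds both of $\mu(P'\pm Q)$. Moreover,
\begin{align*}
\mu(P'+Q)+\mu(P'-Q)&=\max\{2t,\ t+(k_++k_-)Q-tk_-/k_+\}\\
&\le\max\{2t,\ t+(k_++k_-)Q-tk_+/k_-\}=\mu(P+Q)+\mu(P-Q).
\end{align*}
Thus the pair $\mu(P'\pm Q)$ is weakly majorized by the pair $\mu(P\pm Q)$, which gives $H^0(P',Q)\le H^0(P,Q)$.

Taking $P=P_-$ shows that $\Psi(P_+)\ge\Psi(P_-)$ when $P_-<0$. The same is evident when $P_-\ge0$. The inequality is strict near the height $Q>0$ at which $H^0(0,Q)=E$, because there $\partial_PH^0(0,Q)=\Psi'(Q)+\Psi'(-Q)<0$, and hence $P_-=0<P_+$. So $\mathcal A(E)>0$, and homogeneity gives $\mathcal A'(E)>0$. Continuous dependence on parameters yields $-\Delta z\asymp\rho_0$, and \eqref{eq:logH} yields $|\Delta\log H|\le C\rho_0$.

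\textit{Case (C).} With $\nu=s^{\beta-\alpha}\asymp H^\kappa$, the scaled response is
$$q^{\langle\alpha\rangle}g(|sq|^{1/j},\xi)+\nu\,|q|^\beta b(|sq|^{1/j},\xi).$$
Regard $\nu$ as an independent small parameter. Both terms are $\mathcal C^1$ in $(q,\xi)$, with derivatives jointly continuous up to $s=0$. Hence the scaled increment of $z$ is differentiable in $\nu$, and its derivative is continuous in all parameters and in the initial angle. Also, the integral in \eqref{eq:logH} is Lipschitz in $\nu$. Both quantities vanish at $\nu=0$, by the argument for Case (D). This proves the bound on $\Delta\log H$. It remains to show that the $\nu$-derivative of the increment of $z$ is nonzero for the limit system.

After absorbing constants into $\tau$ and $\nu$, that system has $\Psi(q)=\frac{|q|^{\alpha+1}}{\alpha+1}+\nu\frac{q^{\langle\beta+1\rangle}}{\beta+1}$. For small $\nu$, this function is convex on the bounded range in question. At $\nu=0$ we have $P_-=-P_+$. Define
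$$U_t(\lambda)=(1+\lambda)^{\langle t\rangle}+(1-\lambda)^{\langle t\rangle}+2.$$
Using $\partial_\nu P_\pm=-\partial_\nu H^0/\partial_PH^0$, we obtain
$$\partial_\nu\mathcal A(E)\big|_{\nu=0}=\frac2{\beta+1}\int P_+^{\beta+1}\left(1-\frac{U_{\beta+1}(Q/P_+)}{U_\alpha(Q/P_+)}\right)\mathrm dQ.$$
For $\lambda\ne0$, $U_t(\lambda)$ is strictly increasing in $t\ge1$. Indeed, for $|\lambda|<1$ it is strictly convex in $t$ with $U_0=U_1$, and for $|\lambda|\ge1$ it equals $(|\lambda|+1)^t-(|\lambda|-1)^t+2$. The integral is therefore negative. By homogeneity it is a negative multiple of $E^{(\beta+2)/(\alpha+1)}$, so $\partial_\nu\mathcal A'(E)<0$ at $\nu=0$. Hence $\sigma\Delta z\asymp\rho_0s^{\beta-\alpha}$ for a fixed sign $\sigma$. \hfill\QED

Case (D) gives alternative 2) of Theorem \ref{thm:main}. We continue with Cases (A)--(C).

\subsection{Stage Games} \label{app:stage}
We now confine the rotation to a shell around the line $w=\mathbf 0$. Fix the following:
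\begin{itemize}
\item a number $M>2(\alpha+1)(\kappa+1)$;
\item a smooth concave $h:[0,\infty)\to[0,1]$ with $h(t)=t$ near $0$ and $h=1$ on $[2,\infty)$;
\item a smooth $\chi_0:[0,\infty)\to[0,1]$ with $\chi_0=1$ on $[0,1]$, $\chi_0=0$ on $[10,\infty)$, and $|t\chi_0'(t)|\le1$.
\end{itemize}
For $a\in(0,1]$ and $0<\gamma\le R$, the \textit{stage game} is
$$G(w)=a\big(\chi Jw-\theta w\big),\qquad\theta=h\big((\rho/R)^M+(\gamma/\rho)^{1/2}\big),\qquad\chi=\chi_0\Big(\frac\rho{2R}\Big)\chi_0\Big(\frac\gamma{4\rho}\Big).$$
It is smooth and equals $-aw$ outside the shell $\gamma/40\le\rho\le20R$. Since $0\le th'(t)\le h(t)$, we have $-\theta/2\le\rho\theta'\le M\theta$. Also, $|\rho\chi'|\le1$, and $\theta=1$ wherever $\chi\ne1$. As $Jw$ is orthogonal to $w$, it follows that
\begin{gather}
\tfrac12a\theta\|\zeta\|^2\le-\zeta^TDG\,\zeta\le Ca\theta\|\zeta\|^2, \label{eq:mono}\\
\|DG-aJ\|\le Ca\theta,\qquad\|G-aJw\|\le Ca\theta\rho,\qquad\|G\|\asymp a\rho\ \text{ on }\Pi. \label{eq:close}
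\end{gather}
In particular, stage games are contractive.

Along an arc of a trajectory in $\Pi$ with $w\ne\mathbf 0$, define
$$r=\frac{H^{1/(\alpha+1)}}a,\qquad\Lambda=\int H^\kappa\|\dot x\|\,\mathrm dt,\qquad\Gamma=-\int\frac{\dot w^TDG\,\dot w}{H}\,\mathrm dt,\qquad K=\max r+\int\theta\|\dot x\|\,\mathrm dt.$$
Here $r$ measures the energy as a radius, and $\rho\le Cr$. The quantity $\Lambda$ is a weighted length, $\Gamma$ is the damping supplied by the game, and $K$ will be an error term. From $\|\dot w\|\ge p^TW/\|p\|\ge cH/(a\rho)$, together with \eqref{eq:basic} and \eqref{eq:mono}, we get
\begin{align} \label{eq:damping}
\frac{c\,\theta\|\dot x\|}\rho\le\dot\Gamma\le\frac{C\theta\|\dot x\|}H,\qquad\Delta\log H+\Gamma=\int\frac{\nabla_x^TH\,\mathrm dx}{H}.
\end{align}

\begin{lem} \label{lem:arc}
There are $\bar z,\bar r>0$ and $\sigma\in\{-1,1\}$ such that, in every stage game, every arc in $\Pi$ with $|z|\le\bar z$ and $0<r\le\bar r$ satisfies
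\begin{align}
|\Delta\log H+\Gamma|&\le C(\Lambda+K), \label{eq:E1}\\
c\Lambda-CK\le\sigma\Delta z&\le C(\Lambda+K). \label{eq:E2}
\end{align}
\end{lem}

\textit{Proof. Cases (B) and (C).} Here $r\asymp\rho$. Fix a small constant $\theta_*>0$ and cut the arc into consecutive pieces. Let $\rho_i$ and $\theta_i$ be the values at the start of piece $i$. If $\theta_i\le\theta_*$, the piece is one full turn. Otherwise it is an arc of length $\rho_i/2$.

Compare a piece of the first kind with the turn of Lemma \ref{lem:turn} from the same state. On the relevant annulus $\theta\asymp\theta_i$, because $|\rho\theta'|\le M\theta$. By \eqref{eq:close}, the two scaled equations, with $\varphi$ as the independent variable, differ by $O(\theta_i)$. By Gronwall's inequality, so do their solutions, derivatives, and scaled payoffs. Hence $\Delta z$ and $\int\nabla_x^TH\,\mathrm dx/H$ differ by $O(\rho_i\theta_i)$ from their values in Lemma \ref{lem:turn}. On this piece $\Lambda\asymp\rho_iH^\kappa$ and $\int\theta\|\dot x\|\,\mathrm dt\asymp\rho_i\theta_i$.

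On a piece of the second kind, $\Delta z$, $\Lambda$, and $\int\nabla_x^TH\,\mathrm dx/H$ are all $O(\rho_i)$, and $\rho_i\le C\int\theta\|\dot x\|\,\mathrm dt$. An incomplete last piece contributes $O(\max r)$. Summing over the pieces proves the lemma.

\textit{Case (A).} Here $\Lambda$ is the length of the arc, so only the lower bound in \eqref{eq:E2} needs proof. Fix $m\in(1,\alpha/\alpha_-)$ and a small $k>0$, and define
$$\psi(p)=k(p_1-p_2)+\big[-p_2-[p_1]_+^m\big]_+-\big[-p_1-[p_2]_+^m\big]_+.$$
By \eqref{eq:close}, up to errors $O(a\theta\|\dot x\|)$, we have $\sqrt2\,\dot p_1=a(W_2+W_3)$ and $\sqrt2\,\dot p_2=-a(W_1+W_3)$. Hence, for almost every $t$,
$$\frac{\mathrm d}{\mathrm dt}\Big(x_3-\frac{\sqrt2}a\psi(p)\Big)=Y+O(\theta\|\dot x\|),\qquad Y=W_3-A_1(W_2+W_3)-A_2(W_1+W_3).$$
Up to $O(\|p\|^{m-1})$, the coefficient $A_2$ equals $k+1$ if $p_2<-[p_1]_+^m$, and $k$ otherwise. The same holds for $A_1$ with the indices exchanged. We claim that $Y\ge c\|W\|$ for small $p$. By symmetry, assume that $p_2\le p_1$.

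If $p_2<-[p_1]_+^m$, the positive parts of $W_1$ and $W_3$ are $O(|p_2|^{\alpha/m})=o(|W_2|)$, and $\|W\|\asymp|W_2|$. Since $A_1,A_2\ge k/2$ and $A_1+A_2\ge1$, we get $Y\ge(k/2-o(1))|W_2|$.

Otherwise $p_1>0$, $P\ge p_1/4$, and $A_1,A_2\in[k/2,2k]$. Then $W_3\ge c([W_1]_++[W_2]_+)$, so for small $k$ we get $Y\ge\frac12W_3+\frac k2[-W_2]_+\ge c\|W\|$.

This proves the claim. Since $|\psi(p)|/a\le Cr$, integration gives $\Delta x_3\ge c\Lambda-CK$. By \eqref{eq:plane}, this is the required bound with $\sigma=-1$. \hfill\QED

The next lemma shows that a stage can either shift the limit by a definite amount or bring the trajectory exactly onto the axis.

\begin{lem} \label{lem:stage}
There is $\ell_0>0$ with the following property. Let $a\in(0,1]$, $\ell\in(0,\ell_0)$, and $\epsilon>0$. Consider a trajectory of the game $-aw$ in $\Pi$, with $w\ne\mathbf 0$, that converges to $(w,z)=(\mathbf 0,z_\infty)$, where $|z_\infty|<\bar z/2$. For each of the conditions
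\begin{enumerate}
\item $c\ell\le\sigma(z_\infty'-z_\infty)\le C\ell$,
\item $-\epsilon\le\sigma(z_\infty'-z_\infty)\le C\ell$, and the new trajectory eventually lies on the axis,
\end{enumerate}
there is a stage game with the same $a$ and with $20R<\epsilon$ whose trajectory from the same initial state converges to a point $(\mathbf 0,z_\infty')$ and meets that condition. From its first entry into $\{\rho\le20R\}$ onward, the new trajectory satisfies $\rho<\epsilon$ and $|z-z_\infty|\le C\ell$.
\end{lem}

\textit{Proof.} Take a small $H_0>0$, and move the origin of time to the first moment at which $H=H_0$. Put $r_0=H_0^{1/(\alpha+1)}/a$ and $R=c_1\sqrt{H_0}/a$. By \eqref{eq:basic}, the constant $c_1$ can be chosen so that $\rho>20R$ up to that moment. The stage games with this $R$ therefore leave the past unchanged. We vary $\gamma\in(0,R]$, and we take $H_0$ small with $a$, $\ell$, and $\epsilon$ fixed.

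\textit{Step 1: a priori bounds.} Stop the trajectory when $\Lambda$ reaches a small constant $\ell_1\le1$. By \eqref{eq:damping}, $\theta\|\dot x\|\le Cr\dot\Gamma$, so $K\le C(1+\Gamma)\max r$. After decreasing $\bar r$, inequality \eqref{eq:E1} gives $\Delta\log H\le C-\Gamma/2$ on every subarc. On a subarc that starts at $t_0$, we thus have
\begin{align} \label{eq:apriori}
r\le Cr(t_0)e^{-c\Gamma},\qquad K\le\max r+C\int r\,\mathrm d\Gamma\le Cr(t_0).
\end{align}
For small $\ell_1$ and $r_0$, these bounds and \eqref{eq:E2} keep the stopped trajectory inside the region of Lemma \ref{lem:arc}.

Let $\Lambda(\gamma)\le\ell_1$ be its total weighted length, and suppose that $\Lambda(\gamma)<\ell_1$. Then $H$ is not bounded away from zero, since otherwise $\|\dot x\|$ would be too. So $r\to0$ by \eqref{eq:apriori}. Let $t_\gamma$ be the first time at which $r\le c_2\gamma$. For a small constant $c_2$, \eqref{eq:apriori} gives $\rho<\gamma/80$ after $t_\gamma$. There $\theta=1$, so the length remaining after any time $t\ge t_\gamma$ is at most $Cr(t)$. The trajectory therefore converges.

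This tail bound and continuous dependence over finite times show that $\Lambda(\cdot)$ is continuous wherever it is less than $\ell_1$. It is also lower semicontinuous and at most $\ell_1$. Hence it is continuous on $(0,R]$.

\textit{Step 2: the range of $\Lambda$.} For $\gamma=R$ we have $\theta\ge h(1)$ everywhere, so $\Lambda(R)\le CK\le Cr_0$.

Next, let $H_*=H_0^{\alpha+1}$ and $\gamma_0=H_*^{2\kappa+3}$. If $\Lambda(\gamma_0)<\ell_1$, there is a subarc on which $H$ goes from $H_*$ to $H_*/2$ while staying between these values. On it, $\rho/R\le C\sqrt{H_0}$ and $\rho\ge c\sqrt{H_*}$. By the choice of $M$,
$$\theta\le\big(C\sqrt{H_0}\big)^M+CH_*^{\kappa+5/4}\le H^{\kappa+1}.$$
Then \eqref{eq:damping} gives $\Gamma\le C\Lambda$ on this subarc, and \eqref{eq:E1} gives $\log2\le C\Lambda+Cr_0$. In either case $\Lambda(\gamma_0)\ge\ell_0$, for a constant $\ell_0\in(0,\ell_1]$ that does not depend on $a$.

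Let $\gamma_1$ be the largest $\gamma\in[\gamma_0,R]$ with $\Lambda(\gamma)=\ell$. Then $\Lambda(\gamma)\le\ell$ on $[\gamma_1,R]$. By \eqref{eq:E2} and \eqref{eq:apriori}, the choice $\gamma=\gamma_1$ gives condition 1). Every $\gamma\in[\gamma_1,R]$ gives the inequalities in condition 2) and the last assertion of the lemma.

\textit{Step 3: reaching the axis.} Suppose that no $\gamma\in[\gamma_1,R]$ brings the trajectory onto the axis for good. The axis is invariant in $\{\rho<\gamma/40\}$. After $t_\gamma$, the continuously lifted angle $\varphi$ therefore stays in an interval $(i\pi,(i+1)\pi)$. By continuous dependence, the integer $i$ is locally constant in $\gamma$, so it is the same for $\gamma_1$ and for $R$.

On $[0,t_\gamma]$ we have $\Gamma\le C\log(1/H_0)$, by \eqref{eq:apriori} and $\gamma\ge\gamma_0$. For $\gamma=R$, we have $|\dot\varphi|\le\|\dot x\|/\rho\le C\dot\Gamma$, and hence $|\Delta\varphi|\le C\log(1/H_0)$.

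For $\gamma=\gamma_1$, we use $\rho^2\dot\varphi=(Jw)^T\dot w=p^TW/a+O(\theta\rho\|\dot x\|)$. By \eqref{eq:basic} and \eqref{eq:damping},
$$\dot\varphi\ge\frac c\rho\sum_{i=1}^4[\dot x_i]_+-C\dot\Gamma\ge\frac c{r_0}\Big(\tfrac12\|\dot x\|+\dot y\Big)-C\dot\Gamma.$$
The length up to $t_{\gamma_1}$ is at least $\ell-Cr_0$, so $\Delta\varphi\ge c\ell/r_0-C\log(1/H_0)$. Since $1/r_0=aH_0^{-1/(\alpha+1)}$, the two angles differ by more than $\pi$ for small $H_0$. This contradiction proves the lemma. \hfill\QED

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:smith}} \label{app:assembly}
It remains to construct a drifting trajectory in Cases (A)--(C). We use two observations.

First, in any game $-A(\rho)w$ with $A$ smooth and $0<A\le1$, a trajectory on the axis stays there. By \eqref{eq:basic}, it satisfies $y\dot y<0$ and $|\dot z|\le C|\dot y|$. So it converges to a point with $w=\mathbf 0$, and $z$ changes by $O(\rho)$.

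Second, the exchange $(x_1,x_2)\leftrightarrow(x_3,x_4)$ is a symmetry of the dynamics. It preserves the axis, exchanges $u$ and $v$, and reverses $z$. For a trajectory on the axis, Lemma \ref{lem:stage} is thus available with either sign $\sigma$, by working in $\{v=0\}$ or in $\{u=0\}$.

Fix a small $\ell>0$ and an initial state on the axis with $z=0$ and $0<\rho\le\ell$. We construct smooth contractive games $G_k$, starting with $G_1=-w$, that have the following properties for a constant $C_1$:
\begin{itemize}
\item $G_k=-w/k$ on a ball $B_k$ around $w=\mathbf 0$.
\item The trajectory of $G_k$ from the fixed initial state eventually lies on the axis, and it converges to $(\mathbf 0,z_k)$ with $|z_k|\le C_1\ell$.
\end{itemize}

Given $G_k$, choose $T_k>T_{k-1}+1$, where $T_0=0$, so large that two conditions hold. From $T_k$ onward, the trajectory lies on the axis, in $B_k$, with $\rho\le1/k$. Both $z(T_k)$ and the average of $z$ over $[0,T_k]$ are within $1/k$ of $z_k$. Then choose a small $\epsilon_k<\min_{[0,T_k]}\rho$, with $\epsilon_k<\epsilon_{k-1}/2$ if $k>1$. We modify the game three times inside $\{\rho<\epsilon_k\}$.
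\begin{enumerate}
\item Replace it by $-A(\rho)w$, where $A$ is smooth and nondecreasing, $A=1/(k+1)$ near $0$, $A=1/k$ near $\epsilon_k$, and $\rho A'\le C/k$. This preserves contractivity and moves the limit by $O(\epsilon_k)$.
\item Apply condition 1) of Lemma \ref{lem:stage} to the tail of the resulting trajectory. Choose a negative shift if $z_k\ge0$, and a positive one otherwise.
\item Apply condition 2) of Lemma \ref{lem:stage}, in the same hyperplane, to the tail of the new trajectory. This returns it to the axis.
\end{enumerate}
In the last two steps, we take $\epsilon$ so small that the current game is linear on $\{\rho\le\epsilon\}$, and that the trajectory does not meet this ball before the tail begins. The lemma then describes the trajectory of the modified game.

Call the result $G_{k+1}$. With $\epsilon_k$ and $\epsilon$ small, the total shift has the chosen sign, and
\begin{align} \label{eq:shift}
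c\ell\le|z_{k+1}-z_k|\le C_1\ell,
\end{align}
provided that $C_1$ was fixed large enough in terms of the constants of Lemma \ref{lem:stage}. The choice of sign gives $|z_{k+1}|\le C_1\ell$. For small $\ell$, we have $|z|<\bar z/2$ throughout, so the induction continues.

Let $G=\lim_kG_k$. It equals $G_k$ on $\{\rho\ge\epsilon_k\}$, so it is smooth away from $w=\mathbf 0$. By \eqref{eq:close}, on $\{0<\rho\le\epsilon_k\}$ we have $\|DG\|\le C/k$ and $\|G\|\le C\rho/k$. Hence $G$ is $\mathcal C^1$ and contractive.

Its trajectory agrees with that of $G_k$ on $[0,T_k]$. It stays near $\bar x\mathbf 1$ and has $\rho\le1/k$ on $[T_k,T_{k+1}]$. So its payoffs and its distance to the equilibrium set tend to zero. By \eqref{eq:shift} and the choice of $T_k$, neither $z(t)$ nor its time average converges.

This proves alternative 3) of Theorem \ref{thm:main} and, for the Smith system, Proposition \ref{prop:smith}. For $N>4$, give the additional populations zero payoffs. \hfill\QED

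\subsection{Proof of Theorem \ref{thm:positive}} \label{app:positive}
\subsubsection{Well-posedness}
The function $\Phi$ is $\mathcal C^1$, with $\nabla_q\Phi=d$ and $\nabla_x\Phi=d-q$. The projection satisfies
\begin{align} \label{eq:proj}
(q-d)^T(y-x-d)\le0\quad\text{for all }y\in\mathbb X.
\end{align}
Taking $y=x$ gives $(q-d)^Td\ge0$, so $\Phi=q^Td-\frac12\|d\|^2\ge\frac12\|d\|^2$. Thus $\sqrt{2\Phi}$ is $1$-Lipschitz in $q$. Since $\|x\|\le1$, the map $\eta\mapsto\frac12\sqrt{2\Phi(p-\eta x,x)}$ is a contraction of $[0,\infty)$.

Hence \eqref{eq:eta} has a unique solution, which is continuous and semialgebraic in $(p,x)$. It vanishes exactly when $\Phi(p,x)=0$, that is, when $x$ is a best response to $p$. Write $q=p-\eta x$ and $\omega=4\eta+x^Td$. Since $\|d\|\le2\eta$, we have $2\eta\le\omega\le6\eta$.

\subsubsection{Proof of 1) and 2)}
Where $\eta>0$, we have $d\ne\mathbf 0$, and the implicit function theorem gives
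\begin{align} \label{eq:grad}
\omega\nabla_p\eta=d,\qquad\omega\nabla_x\eta=-\eta d-(q-d).
\end{align}
So $\eta\|\nabla\eta\|$ is bounded on bounded sets. It follows that $\eta^2$ is locally Lipschitz and that $\mathcal S=\eta^3/3$ is $\mathcal C^1$, with zero gradient where $\eta=0$.

As a function of $(\eta,d,x)$, the right side of \eqref{eq:new} has partial derivatives of size $O(\eta)$. The local Lipschitz constants of $\eta$ and $d$ are $O(1/\eta)$. Hence $\mathcal V$ is locally Lipschitz. It is semialgebraic and commutes with permutations. As a non-negative multiple of $d\in\mathbb X-x$, it leaves $\mathbb X$ forward invariant.

Equation \eqref{eq:grad} gives \eqref{eq:P1}, and with $(q-d)^Td\ge0$ it gives $\nabla_x^T\mathcal S\,\mathcal V\le-\eta\|\mathcal V\|^2$. Since $\mathcal V=\mathbf 0$ exactly when $\eta=0$, the storage function is strict and the EDM is Nash stationary. Finally,
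$$p^Td=2\eta^2+\tfrac12\|d\|^2+\eta\,x^Td\ge\tfrac32\eta^2,$$
so the EDM is payoff monotonic.

\subsubsection{Proof of 3)}
Consider a nonconstant trajectory, so that $\eta>0$ at all times. By Section \ref{sec:background}, its accumulation points are Nash equilibria, and $\eta\to0$. Change time by $\mathrm d\tau=(\eta^2/\omega)\,\mathrm dt$, so that $x'=d$. By \eqref{eq:grad} and contractivity, $\omega\eta'\le-(q-d)^Td\le0$. Therefore $(q-d)^Td\le-6\eta\eta'$.

For a Nash equilibrium $x^*$, define
$$\mathcal E=\tfrac12\|x-x^*\|^2+3\eta^2.$$
A sum of a squared distance and a gap function is used for projection dynamics in \cite{xw}. Contractivity gives $(x-x^*)^T\mathcal F(x)\le0$, and \eqref{eq:proj} with $y=x^*$ gives $(x-x^*)^Td\le(x-x^*)^Tq+(q-d)^Td$. Hence
$$\mathcal E'\le-\eta\,x^T(x-x^*).$$

If $\int\eta\,\mathrm d\tau<\infty$, then $\mathcal E$ has a limit for every $x^*$. Taking $x^*$ to be an accumulation point shows that $x\to x^*$.

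If $\int\eta\,\mathrm d\tau=\infty$, let $x^*$ be the equilibrium of least norm. Every accumulation point $\hat x$ satisfies $(x^*)^T(\hat x-x^*)\ge0$, so
$$-x^T(x-x^*)\le-\|x-x^*\|^2+o(1)=-2\mathcal E+o(1).$$
Thus $\mathcal E'\le\eta\,(-2\mathcal E+o(1))$, which forces $\mathcal E\to0$. In both cases the trajectory converges to a Nash equilibrium. \hfill\QED
\end{appendix}

\end{document}
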